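\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{N-1}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hm}{{H^{1/2}(\mu)}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\dv}{\operatorname{div}}

\title{The Exact Norm of the Second Order Shape Derivative\\ at a Lipschitz Domain and Applications to Exterior Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify the norm defined by the second shape derivative of the Dirichlet energy, the first eigenvalue and the capacity at a Lipschitz domain of $\R^N$. It is the $H^{1/2}$ norm of the boundary, with surface measure replaced by the measure $|\nabla U|^2d\sigma$ which represents the first derivative. We prove both continuity and a G\aa rding inequality in this norm. As a consequence, for $1/2\le s\le 1$, the second derivative is continuous in the usual space $H^s$ if and only if the state $U$ is H\"older continuous of order $3/2-s$. Outside a convex body of $\R^3$, even $H^1$-continuity fails at a vertex sharper than the Taylor cone. We apply these results to optimal convex shapes for exterior energies in dimension $N\ge3$.
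\end{abstract}

\section{Introduction}

Let $D\subset\R^N$ be a Lipschitz domain, bounded or exterior, and let $E(D)=\int_D|\nabla U|^2$, where $-\Delta U=f$ in $D$ and $U=0$ on $\partial D$. Lamboley, Novruzi and Pierre \cite{LNP} showed that regularity of $U$ yields continuity of $\xi\mapsto E''(D)(\xi,\xi)$ in Sobolev norms of the trace of $\xi$. In this paper we ask the converse question: \emph{does continuity of $E''(D)$ force regularity of $U$? More precisely, which norm does $E''(D)$ itself define on $\partial D$?}

At a smooth domain the answer is $H^{1/2}(\partial D)$, see for instance \cite{DL}. It is proved in \cite{LNP}, after the planar results of \cite{LNP12}, that $H^{1/2}$-continuity persists at convex domains. At a Lipschitz domain, the estimate of \cite{LNP} reads
\begin{equation}\label{e:known}
\nabla U\in L^p\quad\Longrightarrow\quad |E''(D)(\xi,\xi)|\le C\|\xi\|^2_{W^{1-1/q,q}(\partial D)},\qquad q=\frac{2p}{p-2}.
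\end{equation}
Formulas for second derivatives at nonsmooth domains are given in \cite{La}. Much less is known about lower bounds. In \cite{LNP22}, the sign of $E''$ and of $\lambda_1''$ is obtained at planar convex domains, for certain hat-shaped displacements and under first order optimality conditions. Whether smallness of the support suffices is left open there.

The question matters for problems such as
\begin{equation}\label{e:pb}
\min\big\{R(E(\R^N\setminus\overline\Om),|\Om|)-P(\Om),\quad \Om\text{ convex},\ \Om\in\mathcal O_{ad}\big\},
\end{equation}
where $R$ is smooth and $P$ is the perimeter. If $E''$ is $H^s$-continuous for some $s<1$, then the two-sided convex deformations of a solution form a space of finite dimension. This is obtained in \cite{LNP} for interior energies in every dimension, but for exterior energies only when $N=2$. For $N\ge3$, \eqref{e:known} gives no such $s$ (see \cite[Remark 4.10]{LNP}, and the recent discussion in \cite{ZZ}).

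Our results are the following.
\begin{itemize}
\item The first derivative is represented by the measure $\mu=|\nabla U|^2\sigma$ on $\partial D$. We prove that $E''(D)$ is continuous for the $H^{1/2}$ norm of the metric measure space $(\partial D,\mu)$. On transversal displacements, $-E''(D)$ is coercive for the same norm, up to finitely many directions (Theorem \ref{th:main}). The same holds for $\lambda_1$ and for the capacity. For transversal displacements, small support does imply a sign.
\item The implication \eqref{e:known} is an equivalence at every Lipschitz domain. Moreover, $H^s$-continuity is equivalent to $U\in C^{0,3/2-s}$, including the endpoints $s=1/2$ and $s=1$ (Theorem \ref{th:iff}).
\item The estimate missing in \cite{LNP} for convex exteriors is false in every dimension $N\ge3$. For example, $E''$ is not $H^1$-continuous outside a regular tetrahedron. The threshold is the exponent $1/2$ of Taylor's cone \cite{T} (Corollary \ref{c:cone}).
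\item The finite dimension property for \eqref{e:pb} can fail for general convex constraints on the gauge function. When $\partial\Om$ is confined to an annulus, we prove that it holds, except possibly if $\partial_1R<0$ and the sharpest tangent cone of the solution has exponent exactly $1/2$ (Theorems \ref{th:finite} and \ref{th:holder}). We do not decide this borderline case.
\end{itemize}
Unlike \cite{LNP}, we treat only the Laplacian and positive states. Positivity is essential in our proof of the lower bound.

As in \cite{LNP}, we work with volume integrals on the fixed domain, and as in \cite{BFL} we write the second derivative as a minimum. The upper bound by $\int|\nabla U|^2|\nabla\xi|^2$ is then implicit in \cite{LNP}, and appears for the capacity in \cite[Lemma 4.1]{ZZ}. The new points are the matching lower bound and the intrinsic form of the resulting norm.

Section \ref{s:main} states the estimates and derives their consequences. Section \ref{s:est} proves them, and Section \ref{s:app} deals with \eqref{e:pb}.

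\section{Main results}\label{s:main}

\subsection{Class of domains and functionals}

Throughout, $N\ge2$ and $D\subset\R^N$ is a connected Lipschitz open set with nonempty compact boundary. We write $\sigma$ for the surface measure, $\nu$ for the outer normal of $D$, and $d=\operatorname{dist}(\cdot,\partial D)$. Let $V$ be the completion of $C_c^\infty(D)$ for the norm $\|\nabla\cdot\|_{L^2}$. We take $f\in C_c^\infty(\R^N)$ with $f\ge0$ and $f\not\equiv0$ in $D$, and we assume one of the following:
\begin{itemize}
\item[(a)] $f=0$ near $\partial D$;
\item[(b)] $f>0$ on $\partial D$, as in the torsion problem;
\item[(c)] $D$ is the exterior of a convex body.
\end{itemize}
Let $U\in V$ solve $-\Delta U=f$ and let $E(D)=\int_D|\nabla U|^2$. Fix an open ball $B$ containing $\partial D$ and the support of $f$, and set
$$D_*=D\cap B,\qquad m=\frac Ud,\qquad \|z\|_m^2=\int_{D_*}m^2\big(|z|^2+|\nabla z|^2\big).$$
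Displacements are Lipschitz vector fields supported in $B$. By the implicit function theorem, $\xi\mapsto E((I+\xi)(D))$ is smooth near $0$ (see \cite{LNP}). We denote its derivatives at $0$ by $E'$ and $E''$. They depend only on traces, since for small $t$ the set $(I+t\xi)(D)$ is determined by $\xi|_{\partial D}$. The gradient of $U$ has nontangential limits in $L^2(\sigma)$, and (see Section \ref{ss:state})
\begin{equation}\label{e:first}
E'(\xi)=\int_{\partial D}\xi\cdot\nu\,d\mu,\qquad \mu:=|\nabla U|^2\sigma .
\end{equation}

For a doubling measure $\rho$ with support $\partial D$ and for $0<s<1$, we set
$$\|v\|^2_{H^s(\rho)}=\int|v|^2d\rho+\iint\frac{|v(x)-v(x')|^2}{|x-x'|^{2s}\,\rho(B(x,|x-x'|))}\,d\rho(x)\,d\rho(x').$$
The choice $\rho=\sigma$ gives the usual space $H^s(\partial D)$. A field $X\in C_c^\infty(B,\R^N)$ is \emph{transversal} if $X\cdot\nu\ge c>0$ a.e.\ on $\partial D$. Such fields always exist, and we fix one. Positive constants $c,C$ may depend on $D,f,X,B$ and on the exponents, and $\approx$ denotes a two-sided bound with such constants.

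\subsection{Two-sided estimates and their consequences}

\begin{theorem}\label{th:main}
\begin{itemize}
\item[i)] The measure $\mu$ is doubling, $|\nabla U|\approx m$ near $\partial D$, and
\begin{equation}\label{e:mmu}
m(y)^2\approx d(y)^{1-N}\mu\big(B(y,2d(y))\big),\qquad y\in D_*.
\end{equation}
\item[ii)] For every displacement $\xi$ and every Lipschitz function $v$,
\begin{align}
|E''(\xi,\xi)|&\le C\|\xi\|^2_\Hm,\label{e:upper}\\
-E''(vX,vX)&\ge c\|v\|^2_\Hm-C\|v\|^2_{L^2(\mu)}.\label{e:lower}
\end{align}
\item[iii)] The last term of \eqref{e:lower} may be omitted if $v$ lies in a certain subspace of finite codimension. It may also be omitted if $v|_{\partial D}$ is supported in a ball of small enough radius.
\end{itemize}
\end{theorem}

\begin{proof}
Point i) is proved in Section \ref{ss:state} and point ii) in Section \ref{ss:energy}. For iii), it suffices to obtain, for a small $r$,
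\begin{equation}\label{e:poinc}
\|v\|^2_{L^2(\mu)}\le Cr\|v\|^2_\Hm .
\end{equation}
Cover $\partial D$ by finitely many balls $B_k$ of radius $r$, centered on $\partial D$, with bounded overlap. If $\int_{B_k}v\,d\mu=0$ for all $k$, then
$$2\mu(B_k)\int_{B_k}v^2d\mu=\iint_{B_k\times B_k}|v(x)-v(x')|^2d\mu\,d\mu,$$
and \eqref{e:poinc} follows by doubling and summation. If $v|_{\partial D}$ is supported in $B(x_0,r)$ with $x_0\in\partial D$, choose $x_1\in\partial D$ with $|x_1-x_0|=3r$. Restricting the double integral to $B(x_0,r)\times B(x_1,r)$ gives \eqref{e:poinc}.
\end{proof}

We record two consequences of \eqref{e:mmu}. First,
\begin{equation}\label{e:dict}
U\le Cd^{\gamma}\text{ in }D_*\iff \mu(B(x,r))\le Cr^{N-3+2\gamma}\ \text{ for } x\in\partial D,\ r\le1,
\end{equation}
and likewise for lower bounds. Second, by Fubini's theorem,
\begin{equation}\label{e:fub}
\int_Ym^2\le Cr\,\mu\Big(\bigcup_{y\in Y}B(y,2d(y))\Big)\qquad\text{if }Y\subset D_*\cap\{d\le r\}.
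\end{equation}
We call $E''$ continuous in a space if $|E''(\xi,\xi)|\le C\|\xi\|^2$ for the norm of that space.

\begin{theorem}\label{th:iff}
\begin{itemize}
\item[i)] Let $1/2\le s\le1$. Then $E''$ is continuous in $H^s(\partial D)$ if and only if $U\le Cd^{3/2-s}$ in $D_*$, that is, $U\in C^{0,3/2-s}(\overline{D_*})$. For $0\le s<1/2$ it is never continuous.
\item[ii)] Let $2<p<\infty$ and $q=2p/(p-2)$. Then $E''$ is continuous in $W^{1-1/q,q}(\partial D)$ if and only if $\nabla U\in L^p(D_*)$.
\item[iii)] Let $0<s\le1/2$. Then $-E''(vX,vX)\ge c\|v\|^2_{H^s(\partial D)}-C\|v\|^2_{L^2(\mu)}$ holds for all Lipschitz $v$ if and only if $U\ge c\,d^{3/2-s}$ in $D_*$.
\end{itemize}
\end{theorem}

\begin{proof}
We use the extensions $v^\sigma$ and $v^\mu$ of Lemma \ref{l:trace}. The weight in that lemma is comparable to $d^{1-2s}$ for $H^s(\sigma)$, and to $m^2$ for $\Hm$. In particular, $|E''(\xi,\xi)|\le C\|\hat\xi\|_m^2$ for every Lipschitz extension $\hat\xi$ of $\xi|_{\partial D}$. The two conditions on $U$ in i) are equivalent because $|\nabla U|\le CU/d$.

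\emph{Step 1: sufficiency.} In i) with $s<1$, we have $m^2\le Cd^{1-2s}$, so $\|\xi^\sigma\|_m\le C\|\xi\|_{H^s}$. For $s=1$, \eqref{e:dict} and \eqref{e:fub} give $\int_{D_*\cap B(x,r)}m^2\le Cr^{N-1}$, so $m^2dy$ is a Carleson measure. By \eqref{e:gradext} and the Poincar\'e inequality, $|\xi^\sigma(y)|+|\nabla\xi^\sigma(y)|$ is at most $C$ times the $\sigma$-mean of $|\xi|+|\nabla_\tau\xi|$ on $B(y,Cd(y))$. Carleson's embedding theorem \cite[Ch.~II, \S2]{St} then yields $\|\xi^\sigma\|_m\le C\|\xi\|_{H^1}$.

In ii), sufficiency is \eqref{e:known}. It follows from $\|\hat\xi\|_m\le C\|m\|_{L^p}\|\hat\xi\|_{W^{1,q}}$ and \cite[Lemma 3.1]{LNP}. In iii), we have $d^{1-2s}\le Cm^2$. Hence $\|v\|_{H^s}\le C\|v^\mu\|_m\le C\|v\|_\Hm$, and \eqref{e:lower} applies.

\emph{Step 2: necessity in i) and iii).} For $x\in\partial D$ and $r$ small, let $v_{x,r}=(r-|\cdot-x|)_+$. Theorem \ref{th:main}, \eqref{e:poinc} and \eqref{e:fub} give
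\begin{equation}\label{e:bump}
-E''(v_{x,r}X,v_{x,r}X)\approx\|v_{x,r}\|^2_\Hm\approx r\mu(B(x,r)),
\end{equation}
whereas $\|v_{x,r}\|^2_{H^s}\approx r^{N+1-2s}$. So $H^s$-continuity implies $\mu(B(x,r))\le Cr^{N-2s}$, and the inequality in iii) implies the reverse bound. We conclude by \eqref{e:dict}. If $s<1/2$, the upper bound and a covering of $\partial D$ by $Cr^{1-N}$ balls would give $\mu=0$.

\emph{Step 3: necessity in ii).} Take a finite family of small Whitney cubes $Q$ of $D$. Let $r_Q$ be the side of $Q$, let $m_Q$ be the value of $m$ at its center, and let $x_Q\in\partial D$ be a point nearest to that center. Put $v_Q=v_{x_Q,r_Q}$ and $a_Q=m_Q^{(p-2)/2}$. By \eqref{e:bump} and \eqref{e:mmu}, $-E''(v_QX,v_QX)\ge c\,m_Q^2|Q|$. We apply the continuity and the trace theorem to $\sum\pm a_Qv_QX$, and we average over all signs. The cross terms cancel, so for a fixed dilation factor $K$,
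$$\sum m_Q^p|Q|\le C\Big\|\sum a_Q\mathbf 1_{KQ}\Big\|^2_{L^q}\le C\Big\|\sum a_Q\mathbf 1_{Q}\Big\|^2_{L^q}=C\Big(\sum m_Q^p|Q|\Big)^{2/q}.$$
The second inequality follows by duality from $\int_{KQ}|g|\le C\int_Q\mathcal Mg$, where $\mathcal M$ is the maximal operator. Since $q>2$, the sums are bounded independently of the family. Thus $m\in L^p(D_*)$.
\end{proof}

\begin{remark}\label{r:others}
Theorems \ref{th:main} and \ref{th:iff} also hold in two further cases (see Section \ref{ss:others}):
\begin{itemize}
\item $D$ is bounded, $E=-\lambda_1(D)$, and $U$ is the positive normalized eigenfunction;
\item $D$ is exterior, $N\ge3$, $E=-\mathrm{Cap}(\R^N\setminus D)$, and $1-U$ is the capacitary potential.
\end{itemize}
Hence $\lambda_1''(vX,vX)>0$ and $-E''(vX,vX)>0$ whenever $v|_{\partial D}$ is nonzero and has small support. For transversal displacements, this answers the question raised after Theorem 1.10 in \cite{LNP22}, for $\lambda_1$ and for $f$ as in (a) or (b). No convexity is needed, and $N$ is arbitrary.
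\end{remark}

Now let $D=\R^N\setminus\overline\Om$, with $\Om$ open, bounded and convex. For $x\in\partial\Om$, let $C_x$ be the closed tangent cone of $\Om$ at $x$. Let $\gamma(x)\in(0,1]$ be the degree of the positive homogeneous harmonic function $H_x$ on $\R^N\setminus C_x$ which vanishes on $\partial C_x$. Thus $\gamma(\gamma+N-2)$ is the first Dirichlet eigenvalue of $\Sp\setminus C_x$.

\begin{corollary}\label{c:cone}
For $x\in\partial\Om$ and $\gamma<\gamma(x)$,
\begin{equation}\label{e:cone}
\mu(B(x,r))\ge c_x\,r^{N-3+2\gamma(x)}\ \text{ for } r\le1,\qquad U\le C_{x,\gamma}\,d^\gamma\ \text{ near }x.
\end{equation}
The minimum $\gamma_*(\Om)$ of $\gamma(\cdot)$ is attained. For $s\in[0,1]$, $E''$ is continuous in $H^s(\partial\Om)$ if $s>3/2-\gamma_*$, and it is not if $s<3/2-\gamma_*$.
\end{corollary}

\begin{proof}
The function $U$ is positive and superharmonic in $B(x,1)\setminus(x+C_x)$. Near $x$ it therefore dominates a multiple of a Green function of this set. By the boundary Harnack principle, $U\ge cH_x(\cdot-x)$ near $x$. With \eqref{e:mmu}, this gives the first bound.

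Choose closed convex cones $C''$, $C'$ with $C''\setminus\{0\}\subset\operatorname{int}C'$ and $C'\setminus\{0\}\subset\operatorname{int}C_x$. Since $\Sp\setminus C_x$ is Lipschitz, its first eigenvalue is stable under outer approximation. So we may assume that the harmonic function $H''$ associated with $C''$ has degree $\gamma''\in[\gamma,1]$. There is $r_1>0$ with $x+r_1(C'\cap\Sp)\subset\Om$. By convexity, $x'+(C'\cap B(0,r_1))\subset\overline\Om$ for every $x'\in\partial\Om$ near $x$. Outside $C'$ we have $H''(y)\ge c|y|^{\gamma''}$. The maximum principle in $D\cap B(x',r_1)$ thus gives
$$U(y)\le CH''(y-x')-\|f\|_\infty|y-x'|^2,$$
uniformly in $x'$. This proves the second bound.

By \eqref{e:mmu}, the two bounds show that $\gamma(\cdot)$ is lower semicontinuous. The rest follows from compactness and Theorem \ref{th:iff}.
\end{proof}

\begin{remark}
If $N=2$, then $\gamma_*=\pi/(2\pi-\omega)>1/2$, where $\omega$ is the smallest interior angle of $\Om$. This determines the range of $\eps$ in the $H^{1-\eps}$ estimate of \cite{LNP}. If $N\ge3$, points of $\Sp$ have zero capacity, so thin cones have arbitrarily small exponent and $H^1$-continuity fails. In $\R^3$, a circular cone has $\gamma=1/2$ when its half-angle is Taylor's angle $\theta_T\simeq49.3^\circ$ \cite{T}. The vertex cones of the regular tetrahedron and octahedron lie in circular cones of half-angle at most $45^\circ$, so $\gamma_*<1/2$ for both.
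\end{remark}

\section{Estimates of the second order shape derivative}\label{s:est}

\subsection{Outline of the method}

Let $A=D\xi$ and expand
\begin{align*}
M_t&:=\det(I+tA)(I+tA)^{-1}(I+tA)^{-T}=I+tM_1+t^2M_2+O(t^3),\\
f_t&:=f\circ(I+t\xi)\det(I+tA)=f+tf_1+t^2f_2+O(t^3).
\end{align*}
A change of variables gives $-E((I+t\xi)(D))=\min_{\hat U\in V}\int_D(M_t\nabla\hat U\cdot\nabla\hat U-2f_t\hat U)$. Writing $\hat U=U+tW$, we find
\begin{equation}\label{e:var}
E'(\xi)=\int_D\big(2f_1U-M_1\nabla U\cdot\nabla U\big),\qquad -\tfrac12E''(\xi,\xi)=\min_{W\in V}F(\xi,W),
\end{equation}
where
$$F(\xi,W)=\int_D\big(|\nabla W|^2+2M_1\nabla U\cdot\nabla W+M_2\nabla U\cdot\nabla U-2f_1W-2f_2U\big).$$
Suppose that $\xi=ve$ with $e$ constant, and that $h=\partial_eU$ does not vanish. We shall see that the principal part of $F$ is then $\int h^2|\nabla(v-W/h)|^2$. As $W$ varies, $v-W/h$ runs through extensions of $v|_{\partial D}$, so the minimum is a weighted trace norm. We first describe such trace norms. We then show that $|h|\approx m$ for transversal directions, and finally we patch the local identities together.

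\subsection{A weighted trace lemma}

The following is a Euclidean version of the trace theorem for hyperbolic fillings \cite{BBS}. We include a short proof.

\begin{lemma}\label{l:trace}
Let $\rho$ be a doubling measure with support $\partial D$, let $0<s<1$, and let $w(y)=d(y)^{2-N-2s}\rho(B(y,2d(y)))$.
\begin{itemize}
\item[i)] Every Lipschitz function $z$ on $\overline D$ satisfies $\|z\|^2_{H^s(\rho)}\le C\int_{D_*}w\,(z^2+|\nabla z|^2)$.
\item[ii)] Every Lipschitz function $v$ on $\partial D$ has a Lipschitz extension $v^\rho$, supported in $B$, linear in $v$ and independent of $s$, such that
$$\int_{D_*}w|v^\rho|^2\le C\|v\|^2_{L^2(\rho)},\qquad \int_{D_*}w|\nabla v^\rho|^2\le C\|v\|^2_{H^s(\rho)}.$$
For $y\in D$, the value $v^\rho(y)$ depends only on $v$ in $B_y:=B(y,3d(y))$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Gamma(x)=\{y\in D_*,\ |y-x|<Kd(y)\}$, with $K$ large.

i) Let $x,x'\in\partial D$ be at a small distance $r$. There is a ball of radius $r$, at distance at most $Cr$, whose points are joined to $x$ and $x'$ by segments lying in $\Gamma(x)$ and $\Gamma(x')$. Comparing $z(x)$ and $z(x')$ with the mean of $z$ on this ball gives
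$$|z(x)-z(x')|\le Cg_r(x)+Cg_r(x'),\qquad g_r(x)=\int_{\Gamma(x)\cap B(x,Cr)}|\nabla z|\,d^{1-N}.$$
By the Cauchy--Schwarz inequality, $g_r(x)^2\le Cr^s\int_{\Gamma(x)\cap B(x,Cr)}|\nabla z|^2d^{2-N-s}$. By doubling and a dyadic decomposition,
$$\int_{|x-x'|\ge t}\frac{d\rho(x')}{|x-x'|^s\rho(B(x,|x-x'|))}\le Ct^{-s}.$$
The contribution of nearby pairs to the double integral is therefore at most
$$C\int d\rho(x)\int_{\Gamma(x)}|\nabla z|^2d^{2-N-2s}\le C\int_{D_*}w|\nabla z|^2 .$$
Distant pairs are controlled by $\|z\|^2_{L^2(\rho)}$. With a ball of fixed radius, the same argument gives $z(x)^2\le C\int_{\Gamma(x)}(z^2+|\nabla z|^2)d^{2-N-2s}$, and we integrate in $x$.

ii) Let $\zeta$ be a cutoff on $[0,\infty)$, equal to $1$ on $[0,2]$ and supported in $[0,3)$. For $y\in D$, let $\tilde v(y)$ be the mean of $v$ for the measure $\zeta(|y-x|/d(y))\,d\rho(x)$. By doubling,
\begin{equation}\label{e:gradext}
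|\tilde v(y)|\le\frac{C}{\rho(B_y)}\int_{B_y}|v|\,d\rho,\qquad
|\nabla\tilde v(y)|\le\frac{C}{d(y)\rho(B_y)^2}\iint_{B_y\times B_y}|v(x)-v(x')|\,d\rho\,d\rho .
\end{equation}
So $\tilde v$ is a Lipschitz extension of $v$. We square these bounds, apply Jensen's inequality, multiply by $w$ and integrate first in $y$. If $x,x'\in B_y\cap\partial D$, then $|y-x|\approx d(y)\ge|x-x'|/6$. The two integrals in $y$ are thus bounded by $C$ and by $C|x-x'|^{-2s}\rho(B(x,|x-x'|))^{-1}$ respectively. Finally we extend $\tilde v$ outside $D$ and multiply it by a fixed cutoff.
\end{proof}

\subsection{Estimates of the solution and of the measure $\mu$}\label{ss:state}

In case (b), comparison with the torsion function of $B(y,d(y))$ gives $U\ge cd^2$ in $D_*$. In case (c), Hopf's lemma gives $U\ge cd$. So in all three cases
\begin{equation}\label{e:f}
|f|+|\nabla f|+|D^2f|\le CU/d^2\quad\text{in }D_*,
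\end{equation}
and the right-hand side can be absorbed in the interior estimates. Thus $U$ satisfies Harnack's inequality on the balls $B(y,d(y)/2)$, and $|\nabla U|\le Cm$.

For harmonic functions, the next lemma is due to Caffarelli, see \cite[Ch.~11]{CS}.

\begin{lemma}\label{l:mono}
Suppose that, near $x_0\in\partial D$, the set $D$ is the epigraph of a Lipschitz function in the unit direction $e$. Then $\partial_eU\ge cm$ near $x_0$. Moreover, for $x\in\partial D$ near $x_0$ and $r$ small,
\begin{equation}\label{e:carl}
\sup_{D\cap B(x,4r)}\big(U+r^2f\big)\le CU(x+re).
\end{equation}
\end{lemma}

\begin{proof}
Let $G$ be any function which is positive and harmonic in $D$ near $\partial D$ and vanishes continuously on $\partial D$. By the maximum principle, $G\le CU$ near $\partial D$. We need a function $\tau$, vanishing on $\partial D$, such that near $\partial D$
$$0\le\tau\le CU,\qquad -\Delta\tau\ge\sup\nolimits_{\{d<\delta\}}|\nabla f|\quad\text{for some }\delta>0 .$$
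In case (a) take $\tau=0$, and in case (b) take $\tau=CU$. In case (c), the harmonic case of the lemma and Hopf's lemma give $|\nabla G|\ge cG/d\ge c$. Hence $-\Delta(G-G^2)=2|\nabla G|^2\ge c$, and we take $\tau=C(G-G^2)$. This barrier also shows that
\begin{equation}\label{e:UG}
U\approx G\quad\text{near }\partial D\text{ in case (c)}.
\end{equation}

\emph{Step 1.} Let $Z$ be a small coordinate cylinder around $x_0$, and let $h_t=(U(\cdot+te)-U)/t$ for small $t>0$. The function $h_t+\tau$ is superharmonic in $D\cap Z$ and nonnegative on $\partial D\cap Z$. Its negative part, extended by zero, is subharmonic in $Z$, with $L^2$ norm at most $\|\nabla U\|_{L^2}$. It is therefore bounded on a smaller cylinder $Z'$, uniformly in $t$. So it is at most $C$ times the harmonic measure of $D\cap\partial Z'$ in $D\cap Z'$. By the boundary Harnack principle, this is at most $CG$ near $x_0$. Letting $t\to0$, we obtain
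$$k:=\partial_eU+CU\ge0\quad\text{near }x_0 .$$
Hence $U(y)\le CU(y+re)$, and Harnack's inequality bounds $U$ as in \eqref{e:carl}. Also $r^2(f+|\nabla f|)\le CU(x+re)$ on $B(x,4r)$, because either $f=0$ there or $U\ge cd^2$.

\emph{Step 2.} By \eqref{e:carl} and the boundary H\"older estimate \cite[Theorem 8.27]{GT}, there is a fixed $\eta>0$ with $U(x+\eta re)\le\frac12U(x+re)$. So $k(x+te)\ge U(x+re)/(2r)$ for some $t\in(\eta r,r)$. Since $|\Delta k|\le C(f+|\nabla f|)$, Harnack's inequality for $k$ yields
$$\frac{U(x+re)}{2r}\le C\,\partial_eU(x+re)+CU(x+re).$$
For small $r$ the last term is absorbed, and $r\approx d(x+re)$.
\end{proof}

The lemma applies with $e=-X(x_0)/|X(x_0)|$. Indeed, $\partial_{e'}\mathbf 1_D=-(e'\cdot\nu)\sigma\ge0$ near $x_0$ for all $e'$ close to $e$, so $D$ is a Lipschitz epigraph in this direction. By compactness,
\begin{equation}\label{e:X}
-X\cdot\nabla U\approx|\nabla U|\approx m\quad\text{near }\partial D .
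\end{equation}

We now recall a theorem of \cite{JK,Ve}. If a harmonic function in a bounded Lipschitz domain has Lipschitz boundary values, then its gradient has nontangential limits a.e., and the nontangential maximal function of the gradient is in $L^2(\sigma)$. We apply this in $D_*$ to the difference between $U$ and a Newtonian potential of $f$. It justifies the divergence theorem for fields which are at most quadratic in $\nabla U$, with $\nabla U=-|\nabla U|\nu$ on $\partial D$. Extending $U$ by zero, we get
\begin{gather}
\Delta U=|\nabla U|\sigma-f\mathbf 1_D\quad\text{in }\R^N,\label{e:lap}\\
\int_{\partial D}\xi\cdot\nu\,d\mu=\int_D\big(2D\xi\,\nabla U\cdot\nabla U-|\nabla U|^2\dv\xi-2f\,\xi\cdot\nabla U\big).\label{e:rellich}
\end{gather}
The Rellich identity \eqref{e:rellich} and \eqref{e:var} give \eqref{e:first}.

\begin{proposition}\label{p:mu}
With the notation of Lemma \ref{l:mono}, $\mu(B(x,r))\approx r^{N-3}U(x+re)^2$.
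\end{proposition}

\begin{proof}
Put $U_r=U(x+re)$. Caccioppoli's inequality and \eqref{e:carl} give $\int_{B(x,2r)}|\nabla U|^2\le Cr^{N-2}U_r^2$. The upper bound follows from \eqref{e:rellich} with $\xi=-\zeta e$, where $\zeta$ is a cutoff between $B(x,r)$ and $B(x,2r)$.

For the lower bound, let $y=x-re/4$. The function $U$ vanishes on $B(y,cr)$, and its mean on $B(y,r/2)$ is at least $cU_r$. By Green's formula, this mean is the integral against $\Delta U$ of a nonnegative kernel. The kernel is supported in $\overline B(y,r/2)$ and is at most $Cr^{2-N}$ outside $B(y,cr)$. By \eqref{e:lap},
$$U_r\le Cr^{2-N}\int_{B(x,r)}|\nabla U|\,d\sigma\le Cr^{(3-N)/2}\mu(B(x,r))^{1/2}.\qedhere$$
\end{proof}

Together with Harnack's inequality and \eqref{e:X}, this proves Theorem \ref{th:main} i).

\subsection{Estimates of the energy}\label{ss:energy}

The following identity is a form of the ground state substitution of Jacobi and Picone. It involves no curvature of $\partial D$.

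\begin{lemma}\label{l:picone}
Let $e\in\R^N$, and suppose that $h=\partial_eU$ does not vanish in $D\cap B'$ for some ball $B'\subset B$. Let $v$ be Lipschitz with compact support in $B'$, let $W\in C_c^\infty(D\cap B')$, and set $z=v-W/h$. Then
$$F(ve,W)=\int_D\big(h^2|\nabla z|^2+h\,\partial_ef\,z^2\big).$$
\end{lemma}

\begin{proof}
For $A=e\otimes\nabla v$ and $p\in\R^N$,
$$M_tp\cdot p=(1+t\partial_ev)|p|^2-2t(e\cdot p)(\nabla v\cdot p)+\frac{t^2(e\cdot p)^2|\nabla v|^2}{1+t\partial_ev}.$$
Also $f_1=\partial_e(fv)$ and $2f_2=\partial_e(v^2\partial_ef)$. Set $Y=\partial_ev\,\nabla U-(\nabla v\cdot\nabla U)e$. Integrating the term $f_2U$ by parts, we get
$$F(ve,W)=\int_D\big(|\nabla W-h\nabla v|^2+2Y\cdot\nabla W-2\partial_e(fv)W+v^2h\,\partial_ef\big).$$
In $\mathcal D'(D)$ we have $\dv Y=-f\partial_ev-\nabla v\cdot\nabla h$. Hence
$$F(ve,W)=\int_D\big(|\nabla W-h\nabla v|^2+2W\nabla h\cdot\nabla v+\partial_ef\,(v^2h-2vW)\big).$$
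Write $W=h\psi$. The first two terms add up to $h^2|\nabla z|^2+\nabla h\cdot\nabla(h\psi^2)$. Since $-\Delta h=\partial_ef$ and $\psi\in C_c^\infty(D)$, we have $\int\nabla h\cdot\nabla(h\psi^2)=\int h\psi^2\partial_ef$. This completes the square $z^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} ii)]
\emph{Step 1: upper bound.} By \eqref{e:f} and $|\nabla U|\le Cm$, the integrand of $F$ is a quadratic form, with bounded coefficients, in
$$\mathcal J(\xi,W)=\big(m\xi,\ m\nabla\xi,\ \nabla W,\ \mathbf 1_BW/d\big).$$
Hardy's inequality gives $\|W/d\|_{L^2(D_*)}\le C\|\nabla W\|_{L^2(D)}$. The part of $F$ which is quadratic in $W$ is $\|\nabla W\|^2_{L^2}$. So the minimizer $W_\xi$ in \eqref{e:var} is a bounded linear function of $(m\xi,m\nabla\xi)\in L^2$, and $|E''(\xi,\xi)|\le C\|\xi\|_m^2$. Replacing $\xi$ by $\xi^\mu$ gives \eqref{e:upper}.

\emph{Step 2: localization.} Let $v$ be Lipschitz and $W\in C_c^\infty(D)$, and put
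$$\mathcal A=\|v\|_m+\|\nabla W\|_{L^2(D)},\qquad \mathcal B=\|mv\|_{L^2(D_*)}+\|W\|_{L^2(D_*)}.$$
For small $\eps>0$, choose smooth functions $\chi_0,\dots,\chi_n$ with $\sum\chi_i^2=1$. We require that $\chi_0=0$ near $\partial D$ and that, for $i\ge1$, $\chi_i$ is supported in a ball $B(x_i,\eps)$ with $x_i\in\partial D$. Let $X_0=X$, and $X_i=X(x_i)$ for $i\ge1$. Below, $c$ and $C$ do not depend on $\eps$. We have
$$\mathcal J(\chi_ivX_i,\chi_iW)=\chi_i\mathcal J(vX,W)+\mathcal R_i,\qquad\sum_i\|\mathcal R_i\|^2_{L^2}\le C\eps^2\mathcal A^2+C_\eps\mathcal B^2 .$$
By the Cauchy--Schwarz and Young inequalities,
\begin{equation}\label{e:ims}
F(vX,W)\ge\sum_{i\ge0}F(\chi_ivX_i,\chi_iW)-C\eps\mathcal A^2-C_\eps\mathcal B^2 .
\end{equation}
The term $i=0$ is nonnegative by \eqref{e:var}, because $\chi_0vX$ has zero trace.

For $i\ge1$, \eqref{e:X} shows that $h_i=X_i\cdot\nabla U$ satisfies $|h_i|\approx m$ in $D\cap B(x_i,\eps)$. We apply Lemma \ref{l:picone}, with $z_i=\chi_i(v-W/h_i)$. In case (a) the zero order term vanishes. In cases (b) and (c) we have $m\ge cd$. We use the inequality $\int_0^\infty g^2\le4\int_0^\infty t^2g'^2$, valid for Lipschitz $g$ with bounded support, on the vertical lines of a chart. It gives $\|z_i\|_{L^2}\le C\|m\nabla z_i\|_{L^2}$, so the zero order term is at most $C\|mz_i\|_{L^2}\|m\nabla z_i\|_{L^2}$ in absolute value. Since $\|mz_i\|_{L^2}\le C\mathcal B$, in all cases
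$$F(\chi_ivX_i,\chi_iW)\ge c\|m\nabla z_i\|^2_{L^2}-C\mathcal B^2 .$$
The function $z=\sum_{i\ge1}\chi_iz_i$ is Lipschitz and equals $v$ on $\partial D$. It satisfies $\|z\|_m^2\le2\sum\|m\nabla z_i\|_{L^2}^2+C_\eps\mathcal B^2$. By Lemma \ref{l:trace} i) and \eqref{e:ims},
\begin{equation}\label{e:joint}
F(vX,W)\ge c\|v\|^2_\Hm-C\eps\mathcal A^2-C_\eps\mathcal B^2 .
\end{equation}
By density, this holds for every $W\in V$.

\emph{Step 3: conclusion.} We apply \eqref{e:joint} to $v^\mu$ and to $W(v):=W_{v^\mu X}$. Then $\mathcal A\le C\|v\|_\Hm$ and $\|mv^\mu\|_{L^2}\le C\|v\|_{L^2(\mu)}$. Fix $\eps$ so that $C\eps\mathcal A^2$ is absorbed. To obtain \eqref{e:lower}, it remains to show that for every $\eta>0$,
$$\|W(v)\|_{L^2(D_*)}\le\eta\|v\|_\Hm+C_\eta\|v\|_{L^2(\mu)} .$$
If this fails, there are $v_k$ with $\|v_k\|_\Hm=1$, $\|v_k\|_{L^2(\mu)}\to0$ and $\|W(v_k)\|_{L^2(D_*)}\ge\eta$. Then $mv_k^\mu\to0$ in $L^2$. The sequence $m\nabla v_k^\mu$ is bounded in $L^2$, so it tends weakly to $0$. By Step 1, $W(v_k)$ tends weakly to $0$ in $V$, hence strongly in $L^2(D_*)$. This is a contradiction.
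\end{proof}

\subsection{The capacity and the first eigenvalue}\label{ss:others}

The capacity is the minimum of the Dirichlet integral over $U+V$, so the proof of case (a) applies with $f=0$.

Let now $\lambda=\lambda_1(D)$ and $\|U\|_{L^2}=1$. The function $U(y)e^{\sqrt\lambda\,t}$ is harmonic in $D\times\R$, and the harmonic case of Lemma \ref{l:mono} is local. So that lemma, \eqref{e:X} and Proposition \ref{p:mu} hold with $f=\lambda U$. Expanding the Rayleigh quotient at $U+tW$, with $W\perp U$ in $L^2$, gives
\begin{gather*}
\lambda_1'(\xi)=\int_D\big(M_1\nabla U\cdot\nabla U-\lambda U^2\dv\xi\big),\qquad
\tfrac12\lambda_1''(\xi,\xi)=\min_{W\perp U}\tilde F(\xi,W)-\lambda_1'(\xi)\int_DU^2\dv\xi,\\
\tilde F=\int_D\Big(|\nabla W|^2+2M_1\nabla U\cdot\nabla W+M_2\nabla U\cdot\nabla U-\lambda\big(W^2+2UW\dv\xi+j_2U^2\big)\Big).
\end{gather*}
Here $j_2$ is the coefficient of $t^2$ in $\det(I+tA)$. Section \ref{ss:energy} applies to $\tilde F$, for the following reasons.
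\begin{itemize}
\item The integrand is a bounded quadratic form in $\mathcal J$. By the spectral gap, the minimizer is a bounded linear function of $(m\xi,m\nabla\xi)$.
\item Since $-\Delta h=\lambda h$, the computation of Lemma \ref{l:picone} gives $\tilde F(ve,W)=\int h^2|\nabla z|^2$.
\item We have $\tilde F(\xi,W+\alpha U)=\tilde F(\xi,W)+2\alpha\lambda_1'(\xi)$. So $\tilde F(\xi,\cdot)\ge0$ on all of $V$ when $\xi$ has zero trace.
\item Since $\int U^2\dv\xi=-2\int U\xi\cdot\nabla U$, the additional term is $O(\|\xi\|_m\|m\xi\|_{L^2})$. It is absorbed in the errors of \eqref{e:joint}.
\end{itemize}

\section{Application to optimal convex shapes for exterior energies}\label{s:app}

Let $N\ge3$. We use the parametrization of \cite{LNP}. A positive Lipschitz function $u$ on $\Sp$ is extended $1$-homogeneously and is called convex if this extension is convex. We set $\Om_u=\{u<1\}$ and
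$$e(u)=E(\R^N\setminus\overline{\Om_u}),\qquad \mathrm{vol}(u)=|\Om_u|,\qquad p(u)=P(\Om_u),\qquad j=R(e,\mathrm{vol})-p .$$
Given a convex set $\Uad$ of positive Lipschitz functions, problem \eqref{e:pb} becomes
\begin{equation}\label{e:min}
\min\{j(u),\ u\in\Uad,\ u\text{ convex}\}.
\end{equation}
For a solution $u_0$, put $\Om_0=\Om_{u_0}$, $D=\R^N\setminus\overline{\Om_0}$ and
\begin{gather*}
\kappa=\partial_1R(e(u_0),\mathrm{vol}(u_0)),\\
T_{u_0}=\{v\in W^{1,\infty}(\Sp),\ u_0+tv\text{ is convex and belongs to }\Uad\text{ for }|t|\text{ small}\}.
\end{gather*}
We assume $f\ge0$ and $f\not\equiv0$ in $D$, so we are in case (c). Everything below also holds for $E=-\mathrm{Cap}$.

\subsection{The finite dimension property and its threshold}

\begin{theorem}\label{th:finite}
\begin{itemize}
\item[i)] If $u_0$ solves \eqref{e:min} and $\kappa\ge0$, then $T_{u_0}$ has finite dimension.
\item[ii)] Let $u_0$ solve \eqref{e:min}, and let $\Sigma\subset\partial\Om_0$ be a closed set on which $\gamma>1/2$. Then the elements of $T_{u_0}$ supported in the radial projection of $\Sigma$ form a space of finite dimension. In particular, $T_{u_0}$ has finite dimension if $\gamma_*(\Om_0)>1/2$.
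\item[iii)] Conversely, let $\Om_0=\Om_{u_0}$ be convex, with a boundary point $x_0$ such that $\gamma(x_0)\le1/2$. Suppose that $\partial\Om_0\setminus\{x_0\}$ is $C^2$ with positive Gauss curvature near $x_0$. Let $j=\kappa e-p$ with $-\kappa$ large enough. Then there is a compact convex set $\Uad$ for which $u_0$ solves \eqref{e:min} and $T_{u_0}$ has infinite dimension.
\end{itemize}
\end{theorem}

A thin spindle, obtained by rotating a circular arc about its chord, satisfies the assumptions of iii). For interior energies no such example exists, by \cite[Theorem 4.8 and Remark 4.11]{LNP}.

\begin{proof}
Choose $X$ equal to $-x$ near $\partial\Om_0$ and to $0$ near the origin. This field is transversal for $D$. Given $v$, let $\phi=v/u_0$, a $0$-homogeneous function. The displacement $t\phi(1+t\phi)^{-1}X$ maps $\Om_0$ onto $\Om_{u_0+tv}$. So $j$ is smooth near $u_0$, and
\begin{equation}\label{e:chain}
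e'(u_0)(v)=\int\phi\,X\cdot\nu\,d\mu,\qquad e''(u_0)(v,v)=E''(\phi X,\phi X)-2\int\phi^2X\cdot\nu\,d\mu .
\end{equation}
We omit $u_0$ from the notation. By Theorem \ref{th:main}, there is a subspace $\mathcal Y$ of finite codimension on which $e'=\mathrm{vol}'=p'=0$ and
\begin{equation}\label{e:Y}
-e''(v,v)\approx\|\phi\|^2_\Hm,\qquad j''=\kappa e''+\partial_2R\;\mathrm{vol}''-p''.
\end{equation}
We have $\mathrm{vol}(u)=\frac1N\int u^{-N}$ and $p(u)=\int u^{-N}(u^2+|\nabla_\tau u|^2)^{1/2}$. As in \cite[Section 4.2]{LNP}, these formulas give
$$|\mathrm{vol}''(v,v)|\le C\|v\|^2_{L^2},\qquad c\|v\|^2_{H^1}-C\|v\|^2_{L^2}\le p''(v,v)\le C\|v\|^2_{H^1}.$$

i) By optimality, $j''\ge0$ on $T_{u_0}$. Since $\kappa e''\le0$ on $\mathcal Y$, we get $\|v\|_{H^1}\le C\|v\|_{L^2}$ on $T_{u_0}\cap\mathcal Y$. By the theorems of Rellich and Riesz, this space has finite dimension, and so has $T_{u_0}$.

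ii) If $\phi|_{\partial\Om_0}$ is supported in $\Sigma$, then $\phi^\sigma(y)=0$ unless $\operatorname{dist}(y,\Sigma)\le3d(y)$. By \eqref{e:cone} and compactness, there is $s\in(1/2,1)$ such that $m^2\le Cd^{1-2s}$ at all such points of $D_*$. Lemma \ref{l:trace} gives $\|\phi\|_\Hm\le C\|\phi^\sigma\|_m\le C\|v\|_{H^s}$. Hence $\|v\|_{H^1}\le C\|v\|_{H^s}$ if moreover $v\in T_{u_0}\cap\mathcal Y$, and we conclude as before.

iii) For $k$ large, let $r_k=8^{-k}$ and pick $x_k\in\partial\Om_0$ with $|x_k-x_0|=r_k$. Choose uniformly Lipschitz functions $v_k\in C^\infty(\Sp)$ such that, on $\partial\Om_0$, $\phi_k$ is supported in $B(x_k,r_k/4)$ and is at least $r_k$ on $B(x_k,cr_k)$. Then $\|v_k\|^2_{H^1}\le Cr_k^{N-1}$. The balls $B(x_k,r_k/2)$ are disjoint. By doubling and \eqref{e:cone}, pairs of points in the $k$-th ball contribute at least
$$c\,r_k\,\mu(B(x_0,r_k))\ge c\,r_k^{N-1}$$
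to $\|\phi_k\|^2_\Hm$. Hence $\|\phi\|_\Hm\ge c\|v\|_{H^1}$ on the linear span of the $v_k$.

Let $w_1,w_2,\dots$ be linearly independent elements of this span which belong to $\mathcal Y$. On the space they generate, $j'=0$. By \eqref{e:Y}, $j''$ is positive definite there if $-\kappa$ is large. By the curvature assumption, $u_0+tw_k$ is convex for $|t|$ small.

Let $K_n=\{\sum_{k\le n}t_kw_k,\ |t_k|\le\eps_k\}$. We choose $\eps_n>0$ inductively, so that:
\begin{itemize}
\item the functions $u_0\pm2^n\eps_nw_n$ are convex, and $\|2^n\eps_nw_n\|_{W^{1,\infty}}\le\frac12\min_{\Sp}u_0$;
\item $j(u_0+v)>j(u_0)$ for all $v\in K_n\setminus\{0\}$.
\end{itemize}
The second condition can be met. Indeed, the inequality holds in a punctured neighborhood of $0$ in the span of $w_1,\dots,w_n$. Outside this neighborhood, it follows for small $\eps_n$ from the induction hypothesis and the compactness of $K_{n-1}$. Let $\Uad$ be the closure of $u_0+\bigcup K_n$ in $W^{1,\infty}$. It is a compact convex set of positive convex functions. The function $u_0$ minimizes $j$ on it, and $T_{u_0}$ contains every $w_k$.
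\end{proof}

\subsection{The case of an annulus}

When the constraint allows caps to be cut off, optimality rules out the exponents below $1/2$ in the remaining case $\kappa<0$. Cutting by hyperplanes is a standard source of regularity under a convexity constraint, see \cite{GNR,LP}. The difficulty here is that a cap may be much longer than it is high. We handle it with Macbeath regions, and Step 1 below is a version of a lemma of Ewald, Larman and Rogers \cite{ELR}.

\begin{theorem}\label{th:holder}
Let $0<a<b<\infty$ and $\Uad=\{1/b\le u\le1/a\}$, and let $u_0$ solve \eqref{e:min}. If $\kappa<0$, then $U\le Cd^{1/2}$ in $D_*$. In that case $E''$ is continuous in $H^1(\partial\Om_0)$ and $\gamma_*(\Om_0)\ge1/2$.

Consequently, $T_{u_0}$ has finite dimension, except possibly when $\kappa<0$ and $\gamma_*(\Om_0)=1/2$.
\end{theorem}

\begin{proof}
By Theorem \ref{th:iff}, Corollary \ref{c:cone} and Theorem \ref{th:finite}, only the bound on $U$ needs a proof. We have $B(0,a)\subset\Om_0\subset B(0,b)$. Let $1-G$ be the capacitary potential of $\overline{\Om_0}$. The set $\Om_0$ contains $B(0,a)$, as well as its own images under contracting homotheties centered in $\overline{\Om_0}$. The comparison principle therefore gives
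\begin{equation}\label{e:homo}
G(y)\le C(|y|-a)_+,\qquad G(\theta y+(1-\theta)y')\le G(y)\quad\text{for }y\in\R^N,\ y'\in\overline{\Om_0},\ 0<\theta\le1 .
\end{equation}
Fix $x\in\partial\Om_0$ and a small $\delta>0$, and put $g=G((1+\delta)x)>0$. Since $d((1+\delta)x)\ge a\delta$ and $U\approx G$ by \eqref{e:UG}, it suffices to prove $g^2\le C\delta$. All constants are independent of $x$ and $\delta$.

\emph{Step 1: choice of a cap.} Let $z=(1-\delta)x$ and $M=(\overline{\Om_0}-z)\cap(z-\overline{\Om_0})$. The set $M$ is convex and symmetric, and it contains $B(0,a\delta)$. Choose a unit vector $n$ which minimizes the volume of $\Om_0\cap\{y\cdot n\ge z\cdot n\}$, and put $t=z\cdot n$. Comparison with an outer normal of $\Om_0$ at $x$ shows that this volume is $O(\delta)$, so $t\ge a/2$. The derivative of the volume with respect to $n$ vanishes, which means that $z$ is the centroid of $S=\overline{\Om_0}\cap\{y\cdot n=t\}$. Minkowski's inclusion $-(S-z)\subset N(S-z)$ then gives $S-z\subset NM$. We claim that
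\begin{equation}\label{e:mac}
K:=\overline{\Om_0}\cap\{y\cdot n\ge t-10b\delta\}\subset z+C_0M .
\end{equation}

First let $y\in\overline{\Om_0}$ with $y\cdot n\ge t$, and take $\beta\in(0,1]$ with $\beta y\in S$. The point $y'=z-(\beta y-z)/N$ belongs to $S$, and $(N+1)z=\beta y+Ny'$. Applying the sublinear function $u_0$, we get $(N+1)(1-\delta)\le\beta+N$. So $|y-\beta y|\le(N+1)b\delta$, and $y-z\in CM$.

For a general $y\in K$, we apply this to $\theta y+(1-\theta)(z+a\delta n)$ with $\theta=a/(a+10b)$. This proves \eqref{e:mac}.

\emph{Step 2: the cap meets the inner ball.} Put $t'=t-9b\delta$ and suppose that $t'<a$. Then $an\in K$. By \eqref{e:mac} and the symmetry of $M$, we can write $z=\theta an+(1-\theta)y'$ with $\theta=1/(C_0+1)$ and $y'\in\overline{\Om_0}$. Since $(1+\delta)x=z+2\delta x$, \eqref{e:homo} gives
$$g\le G(an+2\delta x/\theta)\le C\delta .$$

\emph{Step 3: the cap can be cut off.} Suppose that $t'\ge a$, and let $\ell(y)=y\cdot n/t'$. The function $\max(u_0,\ell)$ is convex and belongs to $\Uad$. Hence $j'(u_0)(v)\ge0$ for $v=(\ell-u_0)_+$. Set
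$$\Sigma=\partial\Om_0\cap\{y\cdot n>t'\},\qquad\Sigma'=\partial\Om_0\cap\{y\cdot n\ge t-8b\delta\}.$$
The Lipschitz norm of $v$ is bounded, and $v$ vanishes outside the radial projection of $\Sigma$. So $|\mathrm{vol}'(v)|+|p'(v)|\le C\sigma(\Sigma)$. On $\Sigma'$ we have $\phi=\ell-1\ge\delta$, and $X\cdot\nu\ge a$. Since $\kappa<0$, \eqref{e:chain} gives $\delta\mu(\Sigma')\le C\sigma(\Sigma)$. The set $\{\beta y,\ y\in\Sigma,\ 1-\delta\le\beta\le1\}$ lies in $K$ and has volume at least $c\delta\sigma(\Sigma)$. By \eqref{e:mac},
\begin{equation}\label{e:cut}
\delta\mu(\Sigma')\le C|M|/\delta .
\end{equation}

Now let $Y=z+4\delta x+\{w\in M,\ w\cdot n\ge0\}$, so that $|Y|=|M|/2$. For $y=z+4\delta x+w\in Y$, the point $(1+\delta)x$ is the midpoint of $y$ and of $z-w\in\overline{\Om_0}$. By \eqref{e:homo}, $G(y)\ge g$, and in particular $y\in D$. Since $z+w\in\overline{\Om_0}$, we have $d(y)\le4b\delta$. Hence $m(y)\ge cg/\delta$. Finally $y\cdot n\ge t$, so $B(y,2d(y))\cap\partial\Om_0\subset\Sigma'$. From \eqref{e:fub} and \eqref{e:cut},
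$$c\,\frac{g^2}{\delta^2}\,|M|\le\int_Ym^2\le C\delta\mu(\Sigma')\le C\,\frac{|M|}{\delta},$$
which gives $g^2\le C\delta$.
\end{proof}

\begin{remark}
We do not know whether $T_{u_0}$ can have infinite dimension in the exceptional case. Theorem \ref{th:finite} iii) shows that a proof of finiteness would have to use more than the convexity of $\Uad$. In $\R^3$ the exception cannot occur when $a/b>\sin\theta_T\simeq0.758$, because every tangent cone contains a circular cone of half-angle $\arcsin(a/b)$. In all cases, $\gamma=1$ on a $C^2$ open part of $\partial\Om_0\cap\{a<|x|<b\}$. Theorem \ref{th:finite} ii) then shows that the Gauss curvature vanishes there, as it does for interior energies \cite[Corollary 4.9]{LNP}.
\end{remark}

\end{document}
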